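# Nearest neighbors by aggregation in a metric space without constant-size distance sketches

Claude

*Autonomous unpublished manuscript*

Categories and Subject Descriptors: E.1 [**Data structures**].

General Terms: Algorithms, theory.

Keywords: Nearest neighbor, rank aggregation, score aggregation, sketching, locality-sensitive hashing.

In this note, we show that aggregating sorted lists can find nearest neighbors even where no constant-size sketch can estimate distances. We construct a metric space in which $O(\log n)$ random lists give a constant-factor nearest neighbor in any $n$-point database, by median score or by a vote on ranks alone. The sorting keys do not depend on the database. Yet the space has no constant-size sketch and no locality-sensitive hashing, for any constant approximation. We also prove a converse for lists that rarely put a far point ahead of a near one.

Fagin, Kumar and Sivakumar [11] proposed sorting a database along random lines and aggregating the resulting lists. The corrigendum [2] showed that their rule, the median rank, fails, and repaired it with scores. For a query $q$ and a real-valued function $f$, write $score_f(x)=|f(x)-f(q)|$. The repaired theorem can be put as follows.

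> *For $n$ points and a query in Euclidean space, and $O(\epsilon^{-2}\log n)$ Gaussian projections $f$, the point of least median score is a $1+\epsilon$ nearest neighbor with probability at least $1-1/n$.*

The proof shows that the median score, suitably scaled, *estimates* the distance. The algorithm needs less, since it only *compares* distances from one query. We ask whether comparing is really easier than estimating.

We give estimation a generous meaning. Two players with shared randomness hold $x$ and $y$, and exchange at most $s$ bits, which determine the answer. Their *protocol* has approximation $K$ at threshold $r$ if it accepts with probability at least $2/3$ when $d(x,y)\le r$, and at most $1/3$ when $d(x,y)>Kr$. A *sketch* is a protocol in which the players send one message each, simultaneously.

> **Theorem A.** *There are a countable metric space $(X,d)$ and a random function $f:X\to\mathbb R$ with the following properties.*
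>
> *(i) For every $q\in X$ and $r>0$ there is a number $\tau=\tau(q,r)\ge 0$ such that, for all $x\ne q$,*
> $$\Pr[score_f(x)>\tau]\le \frac{3\,d(q,x)}{r},\qquad \Pr[score_f(x)\le\tau]\le\frac{3r}{d(q,x)}. \tag{1}$$
>
> *(ii) For every $k\ge13$ there is a finite $X_k\subset X$, with $\log^*|X_k|=O(k)$, on which no $k$-bit protocol has approximation $k/6$ at threshold $2$.*

Gaussian projections of $\ell_2$ and Cauchy projections of $\ell_1$ satisfy (1) with $\tau=r$. The only change is that $\tau$ now depends on the query, and aggregation algorithms never use $\tau$. Section 3 derives three such algorithms, one of which reads only $O(n^\rho)$ list entries for any fixed $\rho\in(0,1)$. For any fixed $\epsilon$, replacing $d$ by a small power of $d$ makes their approximation $1+\epsilon$, while constant-size, constant-factor sketches remain impossible.

Taking $r=\sqrt{d(q,x)d(q,y)}$ in (1) gives a statement about ranks alone, with $C=6$:
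$$\Pr[score_f(y)\le score_f(x)]\le C\sqrt{d(q,x)/d(q,y)}\qquad\text{for all } q,x,y \text{ with } y\ne q. \tag{2}$$
Our second theorem shows that, under (2), the separation in Theorem A has to be on the scale of $\log^*$.

> **Theorem B.** *Let $X$ be a finite metric space with a random function satisfying (2), where $C\ge1$. At every threshold, $X$ has a sketch with $2^{O(\log^*|X|)}$ bits and approximation $(2C)^{2^{O(\log^*|X|)}}$.*

Comparison by random projections goes back to Kleinberg [17], and bounds like (2) drive the analysis of partition trees in [9]. Both works concern Euclidean space, where sketches exist [13, 14]. The LSH forest [6] also ranks without estimating, but it is built from a locality-sensitive hash family. Efficient search without sketches is known for $\ell_\infty$ [12], through partitions adapted to the database. Andoni, Krauthgamer and Razenshteyn [4] showed that sketching is equivalent to embedding into $\ell_{1-\epsilon}$ for norms, and Khot and Naor [16] separated the two for general metrics. We know of no earlier separation between sketching and ranking in the sense of (1) or (2).

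We borrow Kalton's interlacing graphs [15], the device of recording one parity bit per edge [5], and the groups of Margulis [18]. The Ramsey argument and the recursion for Theorem B follow ideas from work on the interior point problem [1, 7] and from deterministic coin tossing [8].

Our space is artificial and very large. We count lists and entries, and make no claim about the time or precision needed to evaluate $f$.

## 1. A COUNTEREXAMPLE

Informally, a point is a long record together with its own clock. Two points are at distance about $r$ if their records first differ when the clock has $r$ ticks left. Sorting the records lexicographically then ranks points by distance. To estimate a distance, however, two players must in effect agree on where to stop reading. They cannot, because the clocks of adjacent points are almost the same but share no tick.

The difficulty is that a change of clock must itself show up in the record, at the right time and for every scale at once. We arrange this with one bit for each edge of a suitable graph of clocks.

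Fix $k\ge13$, and let $N\ge 4k$ be given by Lemma 2.1 below. *Times* are the integers $0,\dots,N$. A *clock* is a sequence $a=(a_1<\dots<a_k)$ in $[N]$, and $h_a(t)$ is the number of $i$ with $a_i>t$. Thus $h_a$ decreases from $k$ to $0$ in unit steps. Write $a\prec b$ if
$$a_1<b_1<a_2<b_2<\dots<a_k<b_k.$$
In that case $|h_a(t)-h_b(t)|\le1$ for all $t$. Let $G$ be the graph on clocks with an edge $e=ab$ whenever $a\prec b$. We set $h_e=h_a$ and say that $e$ *starts* at time $a_1$. So $h_e(t)=k$ exactly when $e$ starts after $t$.

A *cover* of $G$ is a graph with vertex set $V(G)\times\Omega$, obtained by replacing each edge $ab$ with a perfect matching between $\{a\}\times\Omega$ and $\{b\}\times\Omega$. Its vertices and edges inherit their functions $h$ and their start times from $G$.

**Lemma 1.1.** *$G$ has a cover $H$ in which, on every cycle, at least $k^2$ edges have the earliest start time found on that cycle. Moreover, $\log\log(2|\Omega|)\le N^{O(k)}$.*

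*Proof.* For every $p$ there is a group of order $(2p)^{O(k^2)}$ with $p$ elements that satisfy no nonempty reduced relation of length less than $k^2$. Indeed, as in [18], the matrices $U=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $V=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ generate a free group, so the matrices $U^jVU^{-j}$, $j\in[p]$, are free. Words of length less than $k^2$ in them have entries bounded by $(2p)^{O(k^2)}$. It suffices to reduce modulo a prime of this order that exceeds all these entries by more than 1 in absolute value.

List the edges of $G$ as $e_1,\dots,e_M$ in nonincreasing order of start time. Define groups $\Gamma_1,\dots,\Gamma_M$ in turn, letting $\Gamma_i$ be a group as above with one element $\gamma_\eta$ for each $\eta\in\Gamma_1\times\dots\times\Gamma_{i-1}$. Put $\Omega=\Gamma_1\times\dots\times\Gamma_M$. Since $M\le N^{2k}$, the size bound follows.

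For $e_i=ab$ with $a\prec b$, join $(a,\omega)$ to $(b,\omega')$, where $\omega'$ agrees with $\omega$ except that
$$\omega'_i=\omega_i\,\gamma_{(\omega_1,\dots,\omega_{i-1})}.$$
This is a perfect matching.

Consider a cycle of $H$, and let $i$ be the largest index such that the cycle uses an edge above $e_i$. These edges have the earliest start time on the cycle. Going around the cycle multiplies coordinate $i$ by a word with one letter $\gamma_\eta^{\pm1}$ for each such edge, and this word equals the identity. It is enough to show that the word is reduced.

Suppose that two consecutive letters cancel. Then the first crossing ends, and the second begins, above the same clock and with the same first $i-1$ coordinates. No other coordinate changes between the two crossings. Hence the second crossing begins at the vertex where the first one ends. That vertex has only one edge above $e_i$, so the cycle repeats an edge, which is impossible. □

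The points of $X_k$ are all triples $(v,z,w)$ with $v\in V(H)$, $z\in\mathbb F_2^{E(H)}$ and $w\in\mathbb F_2^N$. We identify sets of edges with vectors. There are two kinds of moves, both reversible:

- a *step* along an edge $e=vv'$ takes $(v,z,w)$ to $(v',z+e,w)$, at cost $1$;
- a *rewrite at time $t$* takes $(v,z,w)$ to $(v,z+c,w')$, at cost $h_v(t)+1$. Here $c$ is any edge-disjoint union of cycles, possibly empty, whose edges all start after $t$, and $w'$ is any vector that agrees with $w$ in its first $t$ coordinates.

Let $d(x,y)$ be the smaller of $k$ and the least cost of moving from $x$ to $y$. This is a metric.

Let $\partial z\in\mathbb F_2^{V(H)}$ indicate the vertices of odd degree in $z$, and put $\kappa(v,z,w)=\partial z+\mathbf 1_v$. Both kinds of moves preserve $\kappa$.

We now define the random function. Independently for each edge $e$ of $H$, draw a time $\theta_e\in[N]$ with
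$$\Pr[\theta_e\le t]=\begin{cases}0&\text{if } h_e(t)=k,\\ 1/(h_e(t)+1)&\text{otherwise.}\end{cases}$$
The *record* of $x=(v,z,w)$ has one symbol for each time. The symbol at time $0$ is $\kappa(x)$. The symbol at time $t\ge1$ consists of $w_t$ and the bits $z_e$ with $\theta_e=t$. The whole record determines $x$. Two points *agree through $t$* if their symbols at times $0,\dots,t$ coincide.

For the next two claims, fix $q=(v,z,w)$, a time $t$ with $h_v(t)=r\ge1$, and a point $x\in X_k$ at distance $\Delta\ge1$ from $q$.

**Claim 1.2.** $\Pr[q \text{ and } x\text{ do not agree through } t]\le 2\Delta/r$.

**Claim 1.3.** $\Pr[q \text{ and } x\text{ agree through } t]\le (r+1)/\Delta$.

*Proof of Claim 1.2.* We may assume $\Delta\le r/2$. Then $\Delta<k$, so some sequence of moves of total cost $\Delta$ leads from $q$ to $x$. It has at most $\Delta$ steps, so every vertex $v'$ that it visits has $h_{v'}(t)\ge r/2$.

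A rewrite at time $t'$, made at such a vertex, has $h_{v'}(t')<\Delta\le h_{v'}(t)$. Hence $t'>t$, and the rewrite changes no symbol up to time $t$. A step along $e$ changes one of these symbols only if $\theta_e\le t$, which has probability at most $2/r$. A union bound over the steps finishes the proof. □

*Proof of Claim 1.3.* Write $x=(v',z',w')$. We may assume that $\Delta>r+1$, that $\kappa(x)=\kappa(q)$, and that $w$ and $w'$ have the same first $t$ coordinates. Then agreement through $t$ means that $\theta_e>t$ for all $e\in z+z'$. Since $\partial(z+z')=\mathbf 1_v+\mathbf 1_{v'}$, the set $z+z'$ splits into a path $P$ from $v$ to $v'$, empty if $v=v'$, and an edge-disjoint union $c$ of cycles.

Suppose first that some edge of $c$ starts at or before $t$. By Lemma 1.1, at least $k^2$ edges of $c$ do. Each has $\theta_e\le t$ with probability at least $1/k$. The probability of agreement is therefore at most $(1-1/k)^{k^2}\le 1/k\le1/\Delta$.

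Otherwise, one rewrite at time $t$, followed by steps along $P$, leads from $q$ to $x$. Thus $P$ has at least $\Delta-r-1$ edges. For $j\le\Delta-r-1$, its $j$th edge has $h_e(t)\le r+j<k$. The probability of agreement is at most
$$\prod_{j=1}^{\Delta-r-1}\frac{r+j}{r+j+1}=\frac{r+1}{\Delta}.\qquad\square$$

Next we turn records into numbers. Let $B=4|X_k|$. Number the symbols that occur at time $t$ by distinct integers in $\{0,\dots,|X_k|-1\}$, and let $\iota_t(x)$ be the number given to the symbol of $x$. Put
$$f_k(x)=\sum_{t=0}^N\iota_t(x)B^{-t-1}\in[0,1/4].$$
The terms after time $t$ sum to at most $B^{-t-1}/4$. Hence $f_k$ is injective, and $|f_k(x)-f_k(q)|\le B^{-t-1}/2$ exactly when $q$ and $x$ agree through $t$.

Finally, let $X$ be the disjoint union of the $X_k$, $k\ge13$. For $j\ne k$, put points of $X_j$ and $X_k$ at distance $\max(j,k)$. This is a metric because $X_k$ has diameter at most $k$. Let $f=3^k+f_k$ on $X_k$.

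*Proof of Theorem A(i).* Let $q=(v,z,w)\in X_k$. There are three ranges of $r$.

- If $r<1$, take $\tau=0$. The first bound in (1) exceeds $1$, and the second holds because $f$ is injective.
- If $1\le r<k$, choose $t$ with $h_v(t)=\lceil r\rceil$ and take $\tau=B^{-t-1}/2$. For $x\in X_k$, the two claims give (1), since $\lceil r\rceil+1\le3r$. Any other $x$ has $d(q,x)>r$ and score greater than $\tau$, so (1) holds for it too.
- If $r\ge k$, take $\tau=3^{\lfloor r\rfloor}$. Then $score_f(x)\le\tau$ exactly when $d(q,x)\le r$, which implies (1). □

## 2. A LOWER BOUND

We first show that interlacing clocks cannot always single out a common time between their first and last ticks.

**Lemma 2.1.** *There is $N\ge4k$ with $\log^*N=O(k)$ for which the following holds. Suppose that each clock $a$ is assigned nonnegative functions $\alpha_a,\beta_a$ on $[N]$, each of total mass at most $2^k$. Then there are clocks $a\prec b$ with*
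$$\sum_{j=a_1}^{a_k}\sqrt{\alpha_a(j)\beta_b(j)}\le 1/5.$$

*Proof.* Let $\eta=1/(100k2^k)$ and $p=2^k/\eta$. A tuple $n_1<\dots<n_{4k}$ defines clocks $a\prec b$ by $a_i=n_{4i-2}$ and $b_i=n_{4i}$. It also defines *$a$-cells* $(n_{4i-3},n_{4i-1}]$ for $i\le k$, and *$b$-cells* $(n_{4i-1},n_{4i+1}]$ for $i<k$. These $2k-1$ cells cover $[a_1,a_k]$.

Call an $a$-cell *heavy* if its $\beta_b$-mass exceeds $\eta$, and a $b$-cell *heavy* if its $\alpha_a$-mass exceeds $\eta$. Color the tuple by the position of its first heavy cell, or by "none". By Ramsey's theorem, for large $N$ there is a set $Y\subset[N]$ of size $4k+3p$ whose $4k$-tuples all have one color. By [10], a tower of twos of height $O(k)$ is large enough.

Suppose that this color is the $i$th $a$-cell. Fix all entries of the tuple in $Y$ except $n_{4i-3},n_{4i-2},n_{4i-1}$, leaving $3p$ consecutive elements of $Y$ for those three. This fixes $b$. Split the $3p$ elements into $p$ consecutive triples. They give $p$ disjoint cells, each of $\beta_b$-mass greater than $\eta$. The total exceeds $2^k$, a contradiction. A $b$-cell is excluded in the same way, by varying $n_{4i-1},n_{4i},n_{4i+1}$ with $a$ fixed.

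So some tuple has no heavy cell. By Cauchy–Schwarz, its $a$-cells contribute at most $\sqrt{2^k\cdot k\eta}=1/10$ to the sum, and so do its $b$-cells. □

*Proof of Theorem A(ii).* Lemmas 1.1 and 2.1 give $\log^*|X_k|=O(k)$. Suppose that a $k$-bit protocol distinguishes $d\le2$ from $d>k/3$ on $X_k$. For each value of the shared coins, the indicator that it accepts $(x,y)$ has the form $\sum_\pi F_\pi(x)G_\pi(y)$. Here $\pi$ ranges over at most $2^k$ accepting transcripts, and $F_\pi,G_\pi$ take values in $\{0,1\}$.

Fix clocks $a\prec b$ and a time $t$, and draw two points as follows. Let $x=(v,z,w)$ be uniform among the points with $v$ above $a$. Let $e=vv'$ be the edge at $v$ above $ab$. Let $u\in\mathbb F_2^N$ be uniform among the vectors whose first $t$ coordinates vanish, and put $y=(v',z+e,w+u)$. Write $A(t)$ for the probability that the protocol accepts $(x,y)$.

If $t=a_k$, then $y$ is reached by a rewrite of cost $1$ and one step. Hence $A(a_k)\ge2/3$.

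If $t=a_1-1$, then with probability $15/16$ one of $u_{a_1},\dots,u_{a_4}$ is nonzero. In that case $x$ and $y$ never agree through $a_4$, and Claim 1.2 with $r=k-4$ gives $d(x,y)\ge(k-4)/2>k/3$. Hence $A(a_1-1)\le1/3+1/16$, and
$$A(a_k)-A(a_1-1)>1/4. \tag{3}$$

For $S\subseteq[N]$, let $\hat F_\pi(v,z;S)$ and $\hat G_\pi(v,z;S)$ be the Fourier coefficients with respect to $w$. The character of $S$ has mean $1$ on $u$ if $S\subseteq[t]$, and mean $0$ otherwise. Therefore
$$A(t)=\mathbb E\sum_\pi\sum_{S\subseteq[t]}\hat F_\pi(v,z;S)\,\hat G_\pi(v',z+e;S),$$
where the expectation is over the coins and $(v,z)$. Define
$$\alpha_a(j)=\mathbb E\sum_\pi\sum_{\max S=j}\hat F_\pi(v,z;S)^2,$$
with $(v,z)$ uniform above $a$, and define $\beta_b(j)$ likewise from $G_\pi$ above $b$. Each of these functions depends on only one clock. By Parseval's identity, each has total mass at most $2^k$.

Because $H$ is a cover, $(v',z+e)$ is uniform above $b$. The difference in (3) involves only the sets with $a_1\le\max S\le a_k$. By Cauchy–Schwarz,
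$$\sum_{j=a_1}^{a_k}\sqrt{\alpha_a(j)\beta_b(j)}>1/4$$
for all $a\prec b$. This contradicts Lemma 2.1. □

It follows that $X$ has no locality-sensitive hashing. Suppose that, for constants $K$ and $p_1>p_2$, a random hash collided with probability at least $p_1$ at distance at most $2$, and at most $p_2$ at distance more than $2K$. Comparing one-bit fingerprints of $O((p_1-p_2)^{-2})$ independent hashes would give a constant-size protocol on every $X_k$.

Projecting and rounding to a randomly shifted grid turns a coarse embedding into Hilbert space into such a hash, so no such embedding exists. Rounding also shows that, for constants $K$ and $\gamma>0$, no random function on $X$ has its score at least $d$ with probability $1/2+\gamma$ and at most $Kd$ with probability $1/2+\gamma$, for all pairs. Thus the method of proof in [2] is unavailable for $X$.

## 3. THE ALGORITHMS

The algorithm of [2] works in $X$ all the same. It is rule (a) in Figure 1. Rule (b) uses only ranks, and rule (c) reads few entries.

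For an integer $\ell\ge1$, let $f^{(\ell)}$ be defined like $f$, with each $\theta_e$ replaced by the minimum of $\ell$ independent copies. The event $score(x)\le\tau(q,r)$ is either deterministic or says that $\theta_e>t$ on a fixed set of edges. So passing from $f$ to $f^{(\ell)}$ raises its probability to the power $\ell$.

---

**Preprocessing.** Input: a set $D\subset X$ of $n\ge2$ points, and integers $m,\ell$.

1. Draw independent copies $g_1,\dots,g_m$ of $f^{(\ell)}$.
2. For each $i$, store $D$ sorted by $g_i$.

**Query.** Input: $q\in X$. Reading list $i$ outward from $g_i(q)$ ranks $D$ by $score_{g_i}$. Use one of the following rules.

(a) Return a point of least median score.

(b) Let $x$ beat $y$ if $x$ is ranked strictly ahead of $y$ in more than half of the lists, and settle undecided pairs arbitrarily. Return a point with the most wins.

(c) Merge the lists by score and read the first $10m$ entries, or all of them if there are fewer. Compute their distances to $q$ and return the closest.

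**Figure 1: Nearest neighbor search in $X$.**

---

**Theorem 3.1.** *Fix $D$ and $q$ before the functions are drawn.*

1. *For $\ell=1$ and a suitable $m=O(\log n)$, with probability at least $1-1/n$, rule (a) returns a $225$-approximate nearest neighbor and rule (b) returns a $225^2$-approximate one.*
2. *For $\rho\in(0,1)$, $\ell=\lceil\rho\log_2n\rceil$ and $m=3\cdot2^\ell=O(n^\rho)$, with probability at least $4/5$, rule (c) returns an $18\cdot2^{1/\rho}$-approximate nearest neighbor.*

*Proof.* If $q\in D$, then $q$ is the only point with score $0$ in each list, and every rule returns it. So assume $q\notin D$, and let $p^*$ be a nearest neighbor.

For the first part, take $x,y\in D$ with $d(q,y)>225\,d(q,x)$, and let $\tau=\tau(q,15\,d(q,x))$. By (1), each of the events $score(x)>\tau$ and $score(y)\le\tau$ has probability at most $1/5$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ each event occurs in fewer than $m/4$ lists, for all such pairs. Then $x$ has a smaller median score than $y$, and $x$ beats $y$.

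Taking $x=p^*$ settles rule (a). In a tournament, a vertex with the most wins reaches every other vertex in at most two steps. Applied to $p^*$, this settles rule (b).

For the second part, let $\tau=\tau(q,6\,d(q,p^*))$, and call $y$ *far* if $d(q,y)>18\cdot2^{1/\rho}d(q,p^*)$. In one list, $p^*$ has score at most $\tau$ with probability at least $2^{-\ell}$. For a far point this probability is at most $2^{-\ell/\rho}\le1/n$.

Hence, with probability at least $1-e^{-3}-1/10$, some entry of $p^*$ has score at most $\tau$ and fewer than $10m$ entries of far points do. If that entry of $p^*$ is not read, then all $10m$ entries that are read have score at most $\tau$, and one of them is not far. □

Given $\epsilon$ and $\rho$, choose $\sigma\in(0,1]$ so small that the $\sigma$th powers of these three factors are at most $1+\epsilon$. In the metric space $(X,d^\sigma)$, all three rules return a $1+\epsilon$ nearest neighbor with the stated probabilities. By Theorem A(ii), this space still has no protocol with constant size and constant approximation at all thresholds.

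## 4. A CONVERSE

To prove Theorem B, we let each point build a clock from its own ranking. With enough ticks, two nearby points can agree on a time after all. Call two nondecreasing sequences $a,b$ of length $T$ *close* if $a_j\le b_{j+1}$ and $b_j\le a_{j+1}$ for all $j<T$.

**Lemma 4.1** (cf. [7, 8]). *Let $R$ be a set of at most $\nu$ reals, where $\nu\ge2$. There are $T,\Lambda\le2^{O(\log^*\nu)}$ and a map that gives each nondecreasing $a\in R^T$ a set $S(a)\subseteq R$ of size at most $\Lambda$, with the following property. If $a$ and $b$ are close, then $S(a)\cap S(b)$ meets $[a_1,a_T]\cap[b_1,b_T]$.*

*Proof.* Only the order of $R$ matters, so take $R=[\nu]$. If $\nu\le2$, let $T=2$ and $S(a)=R$. This works because $[a_1,a_2]$ and $[b_1,b_2]$ intersect.

Otherwise, let $T',\Lambda',S'$ be given by induction for the smaller set $\{0,\dots,\lfloor\log_2\nu\rfloor\}$. Put $\mu=T'+2$ and $T=2T'+3$, and let $I_j(a)=[a_{\mu-j},a_{\mu+j}]$ for $j\le T'+1$. For $1\le j\le T'$, let $a'_j$ be the largest $i$ such that $I_j(a)$ contains a multiple of $2^i$. The sequence $a'$ is nondecreasing. For each $i\in S'(a')$, put into $S(a)$ the multiples of $2^i$ in $R$ at distance less than $3\cdot2^i$ from $a_\mu$. Then $|S(a)|\le6\Lambda'$.

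Let $a$ and $b$ be close. Then $I_j(a)\subseteq I_{j+1}(b)$, and symmetrically, so $a'$ and $b'$ are close. By induction, some $i\in S'(a')\cap S'(b')$ has $a'_1\le i\le a'_{T'}$.

Since $i\le a'_{T'}$, the interval $I_{T'}(a)$ contains a multiple $t$ of $2^i$ with $|t-a_\mu|<2^i$. This $t$ lies in $[a_1,a_T]$ and in $I_{T'+1}(b)=[b_1,b_T]$. Since $i\ge a'_1$, the interval $I_1(a)$ contains no multiple of $2^{i+1}$. It contains both $a_\mu$ and $b_\mu$, so $|a_\mu-b_\mu|<2^{i+1}$. Therefore $t\in S(a)\cap S(b)$.

The recursion has depth $O(\log^*\nu)$, which gives the bounds. □

*Proof of Theorem B.* Fix the threshold $r$. The players draw $f$ from their shared coins and apply Lemma 4.1 to the set of all values $|f(x)-f(y)|$, padded to size $\nu=|X|^2$. Put
$$J=3T+2,\qquad Q=400C^2(2J+2)^6,\qquad K=Q^{J+1}.$$
Each point $q$ will get a set $L(q)$ of at most $3\Lambda$ labels. With probability at least $9/10$, the sets of two given points will intersect if their distance is at most $r$, and be disjoint if it exceeds $Kr$. Hashing each label to $O(\log\Lambda)$ bits then gives the required sketch.

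Join two points if their distance is at most $r$. If the component of $q$ has diameter less than $2Q^Jr$, let $L(q)$ consist of the name of that component. This handles every pair with a point in such a component, so we consider only the other components.

There, some point is at distance at least $Q^Jr$ from $q$. Following a path to it, we fix reference points $y_1(q),\dots,y_J(q)$, independently of $f$, with
$$Q^jr\le d(q,y_j(q))\le2Q^jr.$$
Let $R_j(q)=|f(y_j(q))-f(q)|$ and $a(q)=(R_3(q),R_6(q),\dots,R_{3T}(q))$. If $a(q)$ is not nondecreasing, let $L(q)$ be empty. Otherwise, let
$$L(q)=\{(t,i):\ t\in S(a(q)),\ 0<t\le R_{3T}(q),\ i\in\mathbb Z,\ |f(q)/t-i|\le1\}.$$

Fix $q$ and $x$. Consider all triples $p,p',p''$ taken from $q$, $x$ and their reference points, with $p''\ne p$ and $d(p,p'')\ge(Q/4)\,d(p,p')$. By (2) and a union bound, with probability at least $9/10$ every such triple satisfies
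$$|f(p')-f(p)|<|f(p'')-f(p)|. \tag{4}$$
Assume that this happens. Then $0<R_1(q)<\dots<R_J(q)$. We claim that also
$$R_{j+2}(q)>2R_j(q)\qquad(j\le J-2). \tag{5}$$
Indeed, two of $y_j(q),y_{j+1}(q),y_{j+2}(q)$ are mapped to the same side of $f(q)$. Call them $y_i$ and $y_{i'}$, with $i<i'$. Applying (4) to the triple $y_i,q,y_{i'}$ gives $R_i(q)<R_{i'}(q)-R_i(q)$, which implies (5). The same statements hold for $x$.

Suppose that $d(q,x)\le r$, and put $\delta=|f(q)-f(x)|$. By (4), $\delta$ is less than both $R_1(q)$ and $R_1(x)$. By (4) and (5), for $j\le J-3$,
$$R_j(q)<|f(y_{j+1}(x))-f(q)|\le R_{j+1}(x)+\delta\le2R_{j+1}(x)<R_{j+3}(x).$$
By symmetry, $a(q)$ and $a(x)$ are close. Lemma 4.1 gives $t\in S(a(q))\cap S(a(x))$ with $\delta<t\le\min(R_{3T}(q),R_{3T}(x))$. Since $f(q)/t$ and $f(x)/t$ differ by less than $1$, some integer $i$ is within $1$ of both. Thus $(t,i)\in L(q)\cap L(x)$.

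Suppose instead that $d(q,x)>Kr$. A common label $(t,i)$ would give
$$|f(q)-f(x)|\le2t\le2R_{3T}(q)<R_J(q).$$
This contradicts (4) for the triple $q,y_J(q),x$. □

We note that Theorem B turns sketching lower bounds into lower bounds for ranking, even when $f$ is nonlinear. For example, Andoni and Krauthgamer [3] proved that, at a suitable threshold, an $s$-bit protocol with approximation $K$ for edit distance on $\{0,1\}^L$ has $s+\log K=\Omega(\log\log L)$. Hence edit distance admits no random function satisfying (2) with $C$ independent of $L$.

Finally, three questions remain open. The first is the exact dependence on $\log^*|X|$, on which Theorems A and B differ. The second is whether Theorem B extends to lists that are right only with probability $1/2+\gamma$, since our proof uses the decay in (2). The third is whether a normed space can behave like $X$.

## 5. REFERENCES

[1] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *Proceedings of STOC*, 2019.

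[2] A. Andoni, R. Fagin, R. Kumar, M. Pătraşcu, and D. Sivakumar. Corrigendum to "Efficient similarity search and classification via rank aggregation". In *Proceedings of SIGMOD*, 2008.

[3] A. Andoni and R. Krauthgamer. The computational hardness of estimating edit distance. *SIAM Journal on Computing*, 39(6), 2010.

[4] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In *Proceedings of STOC*, 2015. arXiv:1411.2577.

[5] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22, 2012.

[6] M. Bawa, T. Condie, and P. Ganesan. LSH forest: Self-tuning indexes for similarity search. In *Proceedings of WWW*, 2005.

[7] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *Proceedings of FOCS*, 2015.

[8] R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 70(1), 1986.

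[9] S. Dasgupta and K. Sinha. Randomized partition trees for exact nearest neighbor search. In *Proceedings of COLT*, 2013. arXiv:1302.1948.

[10] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society* (3), 2, 1952.

[11] R. Fagin, R. Kumar, and D. Sivakumar. Efficient similarity search and classification via rank aggregation. In *Proceedings of SIGMOD*, pages 301–312, 2003.

[12] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences*, 63(4), 2001.

[13] P. Indyk. Stable distributions, pseudorandom generators, embeddings and data stream computation. *Journal of the ACM*, 53(3):307–323, 2006.

[14] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *Proceedings of STOC*, pages 604–613, 1998.

[15] N. Kalton. Coarse and uniform embeddings into reflexive spaces. *Quarterly Journal of Mathematics*, 58(3), 2007.

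[16] S. Khot and A. Naor. The Andoni–Krauthgamer–Razenshteyn characterization of sketchable norms fails for sketchable metrics. In *Proceedings of SODA*, 2019. arXiv:1810.04321.

[17] J. Kleinberg. Two algorithms for nearest-neighbor search in high dimensions. In *Proceedings of STOC*, 1997.

[18] G. Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica*, 2(1), 1982.
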